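\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mypar}[1]{\smallskip\noindent{\bf #1.}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{myLem}{Lemma}
\newtheorem{myAlg}{Algorithm}
\newtheorem{myThm}{Theorem}
\newtheorem{myCorollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\BL}{BL}
\DeclareMathOperator{\ABL}{ABL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\s{\mathbf{s}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\av{\mathbf{a}}
\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\Ra{R_{\rm a}}
\def\Rd{R_{\rm e}}
\def\Ru{R_{\rm u}}
\def\Pu{\Phi_{\rm u}}

\begin{document}

\title{Signal Recovery on Graphs:\\ The Sharp Minimax Risk of Experimentally Designed Sampling}
\author{Claude}
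\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately an approximately bandlimited signal on a given graph can be recovered from $M$ noisy samples. Chen, Varma, Singh and Kova\v{c}evi\'c bounded the error of experimentally designed sampling in terms of the largest signal coefficient and of sampling scores taken from the graph Fourier basis. We propose a recovery strategy that removes the dependence on the largest coefficient and takes its scores from a convex program. On every graph, the value of this program gives the minimax risk up to a constant factor, for signal-to-noise ratios up to $M^{2\beta+1}$, where $\beta$ is the smoothness. This range cannot be enlarged. Inside the range, the value is the minimax risk up to a factor $1+o(1)$, even against active sampling and nonlinear recovery, whenever the relative error vanishes and no single direction carries a fixed share of it. We evaluate the sharp constants on a ring graph and a star graph. On the star graph, the proposed strategy is better by a polynomial factor than every unbiased estimator of the low-frequency components.
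\end{abstract}

\section{Introduction}
Signal processing on graphs treats data indexed by the nodes of a graph with tools modeled on classical Fourier analysis~\cite{Shuman,Sandryhaila}. One of its basic questions is which nodes to measure when only a few noisy measurements of a smooth signal can be taken. In~\cite{Chen15}, Chen, Varma, Singh and Kova\v{c}evi\'c introduced approximately bandlimited graph signals, and bounded the error of an unbiased estimator of their low-frequency components under random sampling and under experimentally designed sampling. In~\cite{Chen16}, they refined the upper bound, added minimax lower bounds, and compared the resulting rates on two special types of graphs. On a general graph, these upper and lower bounds involve different quantities and need not match. Weighted least squares~\cite{Puy,Cohen,ChenPrice,Chkifa} controls the approximation error on every graph, but its guarantees do not show how much a good design can reduce the effect of noise.

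In this paper, we determine the minimax risk graph by graph. We first propose a recovery strategy that is unbiased for an arbitrary linear filter of the signal and has asymptotically the smallest possible variance. Its error bound contains the main theorem of~\cite{Chen15}, and it replaces the largest squared signal coefficient in that theorem by a term of order $M^{-2\beta-1}$. We then choose the filter by a convex program and prove a lower bound with the same leading constant, valid for all active strategies. The result is a version of Pinsker's theorem~\cite{Pinsker} in which the graph is arbitrary and the design is optimized. We work out the constants for a ring graph and a star graph. All proofs are in the appendices.

\section{Discrete Signal Processing on Graphs}
We follow the notation of~\cite{Sandryhaila,Chen15}. A directed or undirected graph on the nodes $0,\dots,N-1$ has a graph shift $A=V\Lambda U$, where $V$ is real, $U=V^{-1}$ has rows of norm one, and the eigenvalues are in descending order. The columns $\vv_0,\dots,\vv_{N-1}$ of $V$ form the graph Fourier basis, and a graph signal $\x\in\R^N$ has frequency components $\widehat{\x}=U\x$. We let $\alpha_2$ be a constant with $\|V\z\|^2\le\alpha_2\|\z\|^2$ for all $\z$. For an undirected graph, $V$ is orthonormal and $\alpha_2=1$.

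We write $V_{(\kappa)}$ for the first $\kappa$ columns of $V$, $U_{(\kappa)}$ for the first $\kappa$ rows of $U$, and $P_\kappa=V_{(\kappa)}U_{(\kappa)}$ for the ideal low-pass filter. Its range is the space $\BL(\kappa)$ of bandlimited signals, and $P_\kappa=I$ for $\kappa\ge N$. The indicator of node $i$ is $\e_i$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|L\|_{2,1}=\sum_i\|L\e_i\|$. We write $a\sim b$ when $a/b\to1$, and $a\asymp b$ when $a/b$ stays between two positive constants.

\section{Problem Formulation}
We now recall the signal class and the sampling model, and state the bound that we improve.

\subsection{Graph Signal Model}
Fix $1\le K\le N-1$, $\beta\ge1$ and $\mu>0$. Let $h_k=0$ for $k<K$ and $h_k=1+k^{2\beta}$ for $k\ge K$, and put $H=U^T\diag(h_k)\,U$.

\begin{defn}[\cite{Chen15}]
The class $\ABL(K,\beta,\mu)$ of \emph{approximately bandlimited} graph signals consists of all $\x\in\R^N$ with
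\[
\x^TH\x=\sum_{k\ge K}(1+k^{2\beta})\,\widehat{x}_k^2\le\mu\|\x\|^2 .
\]
\end{defn}

This class is a cone, so a worst-case error has to refer to an energy level. We set
\[
\X_r=\{\x\in\ABL(K,\beta,\mu):\|\x\|\le r\},\qquad \rho^2=\mu r^2 .
\]

\begin{defn}
A \emph{filter} is any matrix $L\in\R^{N\times N}$. Its \emph{bias constant} $b(L)$ is the smallest $b\ge0$ such that $\|\x-L\x\|^2\le b\,\x^TH\x$ for all $\x$, and is infinite if there is no such $b$.
\end{defn}

A filter need not commute with the graph shift. For the ideal low-pass filter with $K\le\kappa\le N$, the definition of $\alpha_2$ gives
\begin{equation}\label{eq:lowpass}
b(P_\kappa)\le\alpha_2\kappa^{-2\beta},\qquad \|P_\kappa\|_{2,1}^2\le\alpha_2\|U_{(\kappa)}\|_{2,1}^2 .
\end{equation}

\subsection{Sampling \& Recovery}
A strategy takes at most $M$ measurements $y_j=x_{\M_j}+\epsilon_j$ and returns an estimate $\x^*$. The noise variables $\epsilon_j$ are independent $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$, and a node may be measured repeatedly. In \emph{random sampling}, the nodes $\M_j$ are independent and uniform. In \emph{experimentally designed sampling}, they are chosen, possibly at random, before any measurement is seen. In \emph{active sampling}, each node may depend on the earlier measurements. We denote the minimax risk
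\[
\inf_{\text{strategies}}\ \sup_{\x\in\X_r}\ \E\|\x^*-\x\|^2
\]
by $\Ru$, $\Rd$ and $\Ra$ in these three cases, so that $\Ra\le\Rd\le\Ru$. We call $\rho^2/\sigma^2$ the signal-to-noise ratio.

The strategy of~\cite{Chen15} draws nodes independently, with probabilities proportional to the column norms of $U_{(\kappa)}$, and satisfies $\E\x^*=P_\kappa\x$. For $\x\in\ABL(K,\beta,\mu)$ and $\kappa\ge K$, Theorem~3 of~\cite{Chen15} states that
\begin{equation}\label{eq:old}
\E\|\x^*-\x\|^2\le\frac{\alpha_2\mu\|\x\|^2}{\kappa^{2\beta}}+\frac{\alpha_2(\max_jx_j^2+\sigma^2)}{M}\,\|U_{(\kappa)}\|_{2,1}^2 .
\end{equation}
There are two losses here. On an irregular graph, where design matters most, $\max_jx_j^2$ can be of the order of the whole energy $\|\x\|^2$. Moreover, $P_\kappa$ can have a much larger $(2,1)$-norm than other filters with the same bias.

\section{Recovery Strategy}
We now remove both losses. We first show how to estimate $L\x$ for a given filter $L$, and then choose $L$.

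\subsection{Recovery Strategy based on a Target Filter}
The strategy spends a small part of its budget on a pilot estimate. For this we use the randomized least-squares method of Chkifa and Dolbeault~\cite{Chkifa}, which builds on~\cite{BSS}. The next lemma is their result with repeated noisy measurements; Appendix~\ref{app:pilot} gives the construction and a proof for completeness.

\begin{myLem}\label{lem:pilot}
Let $p$ be a probability vector on the nodes, let $\|\g\|_p^2=\sum_ip_ig_i^2$, and let $d,n\ge1$ be integers. There is an experimentally designed strategy with at most $4dn$ measurements whose output $\z$ is linear in the measurements and satisfies
\[
\E\|\x-\z\|_p^2\le5\min_{\g\in\BL(d)}\|\x-\g\|_p^2+\frac{4\sigma^2}{n},\qquad\text{for all }\x .
\]
\end{myLem}

\begin{myAlg}\label{alg:main}
The inputs are a filter $L\ne0$ and integers $d\ge0$, $n\ge1$ with $m=M-4dn\ge1$. Define the sampling scores $w_i$, the fractional parts $f_i$ and the integer $F$ by
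\[
w_i=\frac{\|L\e_i\|}{\|L\|_{2,1}},\qquad f_i=mw_i-\lfloor mw_i\rfloor,\qquad F=\sum_if_i .
\]
\begin{enumerate}
\item If $d\ge1$ and $F\ge1$, compute $\z$ from Lemma~\ref{lem:pilot} with $p_i=f_i/F$. Otherwise, set $\z=0$.
\item Measure each node $i$ exactly $\lfloor mw_i\rfloor$ times, and measure $F$ more nodes drawn independently with probabilities $f_i/F$. Call these $m$ new samples $(\M_j,y_j)$.
\item Return
\[
\x^*=L\z+\frac1m\sum_{j=1}^{m}\frac{y_j-z_{\M_j}}{w_{\M_j}}\,L\e_{\M_j}.
\]
\end{enumerate}
\end{myAlg}

All nodes can be drawn before the first measurement, so Algorithm~\ref{alg:main} is experimentally designed. Its output is linear in the measurements.

\begin{myLem}\label{lem:unbiased}
Algorithm~\ref{alg:main} satisfies $\E\x^*=L\x$ for all $\x$.
\end{myLem}

\begin{myThm}\label{thm:upper}
On any graph, let $\x\in\ABL(K,\beta,\mu)$, and let $\x^*$ be the output of Algorithm~\ref{alg:main} for a filter with $b(L)<\infty$.
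\begin{enumerate}
\item[(i)] If $d=0$, then
\[
\E\|\x^*-\x\|^2\le b(L)\mu\|\x\|^2+\Big(\sigma^2+\min\Big\{\max_jx_j^2,\frac{\|\x\|^2}{M}\Big\}\Big)\frac{\|L\|_{2,1}^2}{M}.
\]
\item[(ii)] Let $0<\delta\le1$ and $M\ge160K/\delta^2$. If $d=\lfloor\delta^2M/160\rfloor$ and $n=\lceil12/\delta\rceil$, then
\[
\E\|\x^*-\x\|^2\le b(L)\mu\|\x\|^2+(1+\delta)\Big(\sigma^2+\frac{C_\delta\,\mu\|\x\|^2}{M^{2\beta+1}}\Big)\frac{\|L\|_{2,1}^2}{M},
\]
where $C_\delta=8\alpha_2(320/\delta^2)^{2\beta}$.
\end{enumerate}
In both cases, the second term bounds the variance $\E\|\x^*-L\x\|^2$.
\end{myThm}

By~\eqref{eq:lowpass}, part~(i) with $L=P_\kappa$ already implies the bound~\eqref{eq:old}. Part~(ii) combines two effects. The pilot has a bandwidth proportional to $M$, so the energy outside its band is of order $M^{-2\beta}$. In Step~2, only the fractional parts are random, so each node carries a weight of at most $1/m$ in the variance caused by that energy. Together they give the exponent $2\beta+1$.

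\subsection{Minimax Risk}
Theorem~\ref{thm:upper} suggests choosing the filter as follows.

\begin{defn}
The \emph{design value} of a graph is
\begin{equation}\label{eq:phi}
\Phi=\min_L\Big\{\rho^2\,b(L)+\frac{\sigma^2}{M}\|L\|_{2,1}^2\Big\}.
\end{equation}
The \emph{uniform value} $\Pu\ge\Phi$ is the same minimum with $N\|L\|_F^2$ in place of $\|L\|_{2,1}^2$. The \emph{directional value} $\Delta$ is given by
\[
\frac1\Delta=\max_w\ \lambda_{\min}\Big(\frac{H}{\rho^2}+\frac{M}{\sigma^2}\diag(w)\Big),
\]
where $w$ ranges over the probability vectors on the nodes.
\end{defn}

The constraint $b(L)\le b$ is the linear matrix inequality
$\left[\begin{smallmatrix}bH&(I-L)^T\\ I-L&I\end{smallmatrix}\right]\succeq0$,
so~\eqref{eq:phi} can be written as a semidefinite program. Its objective is lower semicontinuous, coercive and finite at $L=I$. A minimizer therefore exists, and it is nonzero because it fixes $\vv_0$. The value $\Delta$ measures the error in the hardest single direction, rather than the total error. Uniform $w$ shows that $\Delta\le N\sigma^2/M$ on every graph.

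\begin{myThm}\label{thm:lower}
The following bounds hold for every graph and all $M$, $r$ and $\sigma$.
\begin{enumerate}
\item[(i)] If an active strategy has $\E\x^*=L\x$ for all $\x$, then
\[
\E\|\x^*-L\x\|^2\ge\frac{\sigma^2}{M}\|L\|_{2,1}^2\qquad\text{for all }\x,
\]
and its maximum risk over $\X_r$ is at least $\big(1-6(\Phi/r^2)^{1/4}\big)\Phi$.
\item[(ii)] For arbitrary active strategies, $\Ra\ge c\min\{\Phi,r^2\}$ with an absolute constant $c>0$, and
\[
\Ra\ge(1-16\eta)\,\Phi,\qquad\text{where }\ \eta=\Big(\frac{\Delta}{\Phi}+\frac{\Phi}{r^2}\Big)^{1/4}.
\]
\item[(iii)] For random sampling, $\Ru\ge(1-16\eta_{\rm u})\Pu$, where $\eta_{\rm u}^4=N\sigma^2/(M\Pu)+\Pu/r^2$.
\end{enumerate}
\end{myThm}

Combining the upper and lower bounds gives our main result.

\begin{myThm}\label{thm:main}
On every graph, if $M\ge160K$ and $\rho^2/\sigma^2\le M^{2\beta+1}$, then
\[
c\min\{\Phi,r^2\}\le\Ra\le\Rd\le C\min\{\Phi,r^2\},
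\]
where $C$ depends only on $\beta$ and $\alpha_2$. Moreover, along any sequence of graphs and parameters with $\beta$ and $\alpha_2$ bounded and
\begin{equation}\label{eq:conditions}
\frac KM\to0,\qquad\frac{\rho^2}{\sigma^2M^{2\beta+1}}\to0,\qquad\frac{\Phi}{r^2}\to0,\qquad\frac{\Delta}{\Phi}\to0,
\end{equation}
we have
\[
\Ra\sim\Rd\sim\Phi ,
\]
and Algorithm~\ref{alg:main}, run with a minimizer of~\eqref{eq:phi}, attains this risk asymptotically. Without the last condition in~\eqref{eq:conditions}, its maximum risk is still $(1+o(1))\Phi$, which is asymptotically optimal among all strategies whose mean is linear in $\x$.
\end{myThm}

Under~\eqref{eq:conditions}, neither feedback nor nonlinear recovery can improve even the leading constant, and the column norms of an optimal filter are optimal sampling scores. The second condition is sharp in order, as Section~\ref{sec:examples} shows. The third says that the relative error vanishes. The fourth says that the error is spread over many directions. A condition of this kind is familiar from Pinsker's theorem, since linear estimation of a single bounded Gaussian mean is not minimax~\cite{DLM}.

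\subsection{Convergence Rates}
To compare the sampling strategies, we let the energy per node stay constant.

\begin{defn}
A sequence of undirected graphs is in the \emph{standard regime} when $K$, $\beta$, $\mu$ and $\sigma$ are fixed, $r^2=N$, $M\le N$, and $N/M^{2\beta+1}\to0$.
\end{defn}

Since $\beta\ge1$, this covers all sample sizes with $N^{1/3}\ll M\le N$. Put
\begin{align*}
\Phi_{\max}&=N\,\big((2\beta+1)\mu\big)^{\frac1{2\beta+1}}\Big(\frac{\beta\sigma^2}{(\beta+1)M}\Big)^{\frac{2\beta}{2\beta+1}},\\
\Phi_{\min}&=(\beta+1)\,(\mu N)^{\frac1{\beta+1}}\Big(\frac{\beta\sigma^2}{(\beta+1)^2M}\Big)^{\frac{\beta}{\beta+1}}.
\end{align*}
The first expression is $N$ times the classical Pinsker bound.

\begin{myCorollary}\label{cor:all}
For any graphs in the standard regime,
\begin{itemize}
\item $(1-o(1))\Phi_{\min}\le\Phi\le\Pu\sim\Phi_{\max}$;
\item $\Ru\ge(1-o(1))\Phi_{\max}$;
\item $\Ra\asymp\Rd\asymp\Phi$, and $\Ra\sim\Rd\sim\Phi$ if $M\Phi/N\to\infty$.
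\end{itemize}
\end{myCorollary}

The sharp constant thus holds whenever the error per node decays more slowly than the parametric rate $1/M$, with no assumption on the graph Fourier basis.

We next consider the two types of graphs from~\cite{Chen15}. Graphs are \emph{type-1} when $V_{ik}^2\le c_0/N$ for all $i,k$, with $c_0$ fixed. They are \emph{type-2} when, for fixed $\alpha$ and $K_0$ and all $\kappa\ge K_0$, the $N-\kappa$ smallest column norms of $U_{(\kappa)}$ sum to at most $\alpha$ times the sum of the $\kappa$ largest.

\begin{myCorollary}\label{cor:types}
In the standard regime,
\begin{itemize}
\item type-1 graphs have $\Ru\sim\Phi_{\max}$ and $\Ra\sim\Rd\sim\Phi$, so that $\Ru/\Rd\sim\Pu/\Phi$, and this ratio lies in $[1,c_0]$;
\item type-2 graphs have $\Ra\asymp\Rd\asymp N^{\frac1{\beta+1}}M^{-\frac{\beta}{\beta+1}}$, which is the smallest order possible on any undirected graph.
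\end{itemize}
\end{myCorollary}

\subsection{Relation to Least-Squares Sampling and Optimal Design}
The estimator of~\cite{Chen16} allows arbitrary scores, including scores that depend on the signal, but it always has mean $P_\kappa\x$. The unbiased estimators based on volume sampling~\cite{DWH,DCMW} have the same mean on an undirected graph. By Theorem~\ref{thm:lower}(i), all of these have variance at least $\sigma^2\|P_\kappa\|_{2,1}^2/M$, which can far exceed $\Phi$. The general guarantees for weighted least squares~\cite{Cohen,ChenPrice,Chkifa} see the noise through its total energy $N\sigma^2$. They lead to risks of order $\Phi_{\max}$, while the minimax risk can be as small as $\Phi_{\min}$.

The link between optimal designs and $\ell_1$-type norms goes back to Elfving~\cite{Elfving}. Sagnol and Pauwels~\cite{Sagnol} showed that Bayes A-optimal design is a least-squares problem with a squared $(2,1)$-norm penalty, and~\eqref{eq:phi} is the worst-case counterpart of their program. They assume a known prior and allow fractional numbers of measurements. When $M\ll N$, most of the numbers $Mw_i$ are far below one, and it is not clear that a fractional design can be realized. Theorem~\ref{thm:upper} and the star graph identify the range of signal-to-noise ratios in which this is possible on every graph. Besides Lemma~\ref{lem:pilot}, Algorithm~\ref{alg:main} uses two known devices: a pilot estimate as a control variate, as in~\cite{Krieg}, and residual resampling~\cite{Liu}.

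\subsection{Relation to Minimax Estimation}
Pinsker~\cite{Pinsker} found the sharp minimax risk over ellipsoids in Gaussian noise. Efromovich~\cite{Efromovich} obtained sharp constants for regression on an interval, and also considered sequential estimation and design. On graphs, Kirichenko and van Zanten~\cite{Kirichenko} derived minimax rates when every node is observed. Pathak, Wainwright and Xiao~\cite{Pathak} characterized the minimax risk over an ellipsoid up to a constant factor, for a given distribution of the design. Our lower bound uses the duality with Gaussian priors that underlies~\cite{Pinsker,Pathak}, together with the van Trees inequality~\cite{Gill}, which was applied to Pinsker's theorem in~\cite{Belitser}. Here one prior has to work against all designs, and the information matrix of a design does not commute with $H$.

\section{Results on Specific Graphs}\label{sec:examples}
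In this section, we compute the minimax risk on a ring graph and a star graph. They attain the two ends of the range in Corollary~\ref{cor:all}.

\mypar{Ring Graph}
Each node is joined to its two neighbors on a cycle, and $V$ is the real trigonometric basis.

\begin{myCorollary}\label{cor:ring}
For the ring graph in the standard regime, $\Ra\sim\Rd\sim\Ru\sim\Phi_{\max}$.
\end{myCorollary}

We recover the classical constant, and design brings no asymptotic gain.

\mypar{Star Graph}
Node $0$ is joined to the leaves $1,\dots,N-1$. The eigenvalue zero is multiple, so a basis has to be specified. We take
\[
\vv_0,\ \vv_{N-1}=\frac{\e_0}{\sqrt2}\pm\frac{\e_1+\dots+\e_{N-1}}{\sqrt{2(N-1)}},\qquad
\vv_k=\frac{\e_1+\dots+\e_k-k\,\e_{k+1}}{\sqrt{k(k+1)}}\quad(1\le k\le N-2).
\]

\begin{myCorollary}\label{cor:star}
For the star graph with this basis,
\begin{itemize}
\item in the standard regime, $\Ra\sim\Rd\sim\Phi_{\min}$;
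\item every strategy with $\E\x^*=P_\kappa\x$ for all $\x$, for some $\kappa\ge1$, has risk at least $\sigma^2(N-1)/(2M)$ at every $\x$;
\item if $K,\beta,\mu,\sigma$ are fixed, $r^2=N$, $M\to\infty$ and $N/M^{2\beta+1}\to\infty$, then $\Ra/\Phi\to\infty$.
\end{itemize}
\end{myCorollary}

By the first two statements, the strategies of~\cite{Chen15,Chen16} exceed the minimax risk by a factor of order at least $(N^\beta/M)^{1/(\beta+1)}$, whatever their bandwidth and scores. They have to average over all the leaves to estimate $\widehat{x}_0$ without bias, whereas our filter reads $\widehat{x}_0$ from the central node and accepts a negligible bias. By the third statement, the range $\rho^2/\sigma^2=O(M^{2\beta+1})$ in Theorem~\ref{thm:main} cannot be enlarged.

\section{Conclusions}
We gave an experimentally designed recovery strategy whose error bound strengthens that of~\cite{Chen15} on every graph. A convex program describes the minimax risk up to a constant for signal-to-noise ratios up to $M^{2\beta+1}$, and with the sharp constant under~\eqref{eq:conditions}. The optimal filter requires knowledge of $K$, $\beta$ and $\rho/\sigma$. We have not determined the sharp constant for nonlinear strategies when a few directions dominate the error, or the minimax risk of a general graph at higher signal-to-noise ratios.

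\appendices

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}
Choose $d'\le d$ signals in $\BL(d)$ that are orthonormal for $\|\cdot\|_p$ and whose restrictions to the support of $p$ span the restrictions of $\BL(d)$. Let $\mathcal{W}$ be their span. If $d'=0$, take $\z=0$. Otherwise, let $\phi_i\in\R^{d'}$ list their values at node $i$, so that $\sum_ip_i\phi_i\phi_i^T=I$.

We construct matrices $B_j\succ0$ with $\tr B_j^{-1}\le1/2$, starting from $B_0=2dI$. Such a matrix satisfies $B_j\succeq2I$, so we may define
\[
Y=B_j^{-1},\quad Z=(B_j-I)^{-1},\quad \tau=\tr Z-\tr Y,\quad q_i=\frac{\phi_i^TZ^2\phi_i}{\tau}-\phi_i^TZ\phi_i .
\]
Since $Z-Y=YZ$, we have $\tau=\tr YZ>0$ and $\tr Z^2=\tau+\tr YZ^2$. By the Cauchy--Schwarz inequality, $\tau^2\le\tr Y\cdot\tr YZ^2\le\tr YZ^2$. Hence
\[
\sum_ip_iq_i=\frac{\tr Z^2}{\tau}-\tr Z\ge1+\tau-\tr Z=1-\tr Y\ge\frac12 .
\]
Draw a node $i_j$ with probability proportional to $p_i\max\{q_i,0\}$, and set $\omega_j=1/q_{i_j}$ and $B_{j+1}=B_j-I+\omega_j\phi_{i_j}\phi_{i_j}^T\succ0$. The Sherman--Morrison formula gives
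\[
\tr B_{j+1}^{-1}=\tr Z-\frac{\phi_{i_j}^TZ^2\phi_{i_j}}{q_{i_j}+\phi_{i_j}^TZ\phi_{i_j}}=\tr Z-\tau=\tr Y,
\]
so the construction continues. After $4d$ steps,
\begin{equation}\label{eq:frame}
\sum_{j<4d}\omega_j\phi_{i_j}\phi_{i_j}^T=B_{4d}+2dI\succeq2dI .
\end{equation}
The normalizing constant of each draw is at least $1/2$. Thus $\E\,\omega_ju_{i_j}^2\le2\|\uu\|_p^2$ for every fixed $\uu\in\R^N$, and in particular $\E\,\omega_j\le2$.

Measure each $i_j$ a total of $n$ times, and let $\bar y_j=x_{i_j}+\bar\epsilon_j$ be the average. Let $\z$ minimize $\sum_j\omega_j(\bar y_j-z_{i_j})^2$ over $\mathcal{W}$. Let $\g$ minimize $\|\x-\g\|_p$ over $\mathcal{W}$, and put $\uu=\x-\g$. The sampled values of $\z-\g$ are the $\omega$-weighted orthogonal projection of the vector $(u_{i_j}+\bar\epsilon_j)_j$. With~\eqref{eq:frame}, this gives
\[
2d\,\E\|\z-\g\|_p^2\le\E\sum_j\omega_j(u_{i_j}+\bar\epsilon_j)^2\le8d\Big(\|\uu\|_p^2+\frac{\sigma^2}{n}\Big).
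\]
The lemma follows from $\|\x-\z\|_p^2=\|\uu\|_p^2+\|\z-\g\|_p^2$. \qed

\section{Proofs of Lemma~\ref{lem:unbiased} and Theorem~\ref{thm:upper}}
Nodes with $w_i=0$ have $L\e_i=0$ and are never sampled, so we omit them. Put $\av_i=L\e_i/(mw_i)$. All these vectors have norm $\|L\|_{2,1}/m$. If node $i$ is measured $n_i$ times in Step~2, then
\[
\x^*-L\x=\sum_i(n_i-mw_i)(x_i-z_i)\,\av_i+\sum_{j=1}^m\epsilon_j\,\av_{\M_j}.
\]
Condition on $\z$. The first sum is a sum of $F$ independent centered copies of $(x_i-z_i)\av_i$, with $i$ drawn with probability $f_i/F$; it vanishes if $F=0$. The second sum has mean zero given the nodes. This proves Lemma~\ref{lem:unbiased}, and also shows that
\begin{equation}\label{eq:variance}
\E\|\x^*-L\x\|^2\le\frac{\|L\|_{2,1}^2}{m}\Big(\sigma^2+\E\sum_i\frac{f_i}{m}(x_i-z_i)^2\Big).
\end{equation}
By unbiasedness, $\E\|\x^*-\x\|^2$ is this variance plus $\|\x-L\x\|^2\le b(L)\mu\|\x\|^2$.

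For~(i), we have $\z=0$, $m=M$ and $f_i/M\le\min\{w_i,1/M\}$, and the claim follows from~\eqref{eq:variance}.

For~(ii), we have $d\ge K$, $d\ge\delta^2M/320$, $4/n\le\delta/3$ and $n\le13/\delta$. Hence $4dn\le\delta M/3$ and $m\ge(1-\delta/3)M\ge2M/3$. Apply Lemma~\ref{lem:pilot} with the competitor $\g=P_d\x$. Since $f_i\le1$ and $F\le m$,
\[
\E\sum_i\frac{f_i}{m}(x_i-z_i)^2\le\frac5m\|\x-P_d\x\|^2+\frac{4\sigma^2}{n}
\le\frac{15\,\alpha_2\mu\|\x\|^2}{2Md^{2\beta}}+\frac{\delta\sigma^2}{3}
\le\frac{C_\delta\,\mu\|\x\|^2}{M^{2\beta+1}}+\frac{\delta\sigma^2}{3}.
\]
Insert this in~\eqref{eq:variance} and use $(1+\delta/3)/(1-\delta/3)\le1+\delta$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:main}}
Put $t=M/\sigma^2$. We may assume that a strategy takes exactly $M$ measurements. Given its internal randomness, each $\M_j$ is a function of the earlier measurements, and the likelihood is proportional to $\prod_j\exp(-(y_j-x_{\M_j})^2/2\sigma^2)$. The gradient of the log-likelihood in $\x$ is
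\[
\s=\sigma^{-2}\sum_j\epsilon_j\e_{\M_j}.
\]
The summands are martingale differences. If $n_i$ is the number of measurements at node $i$, then
\begin{equation}\label{eq:score}
\E\,\s=0,\qquad\E\,\s\s^T=D_\x:=\sigma^{-2}\diag(\E\,n_i),\qquad\tr D_\x=t .
\end{equation}

\mypar{Step 1: An ellipsoid inside the class}
For $G\succ0$, define
\[
\Phi[G]=\min_L\big\{\|(I-L)G^{-1/2}\|^2+\|L\|_{2,1}^2/t\big\}.
\]
Fix $0<\delta\le1/4$ and $\x^\circ\in\BL(K)$ with $\|\x^\circ\|=(1-\delta)r$, and let $G_0=H/\rho^2+I/(\delta r)^2$. Then
\begin{equation}\label{eq:inside}
\uu^TG_0\uu\le(1-2\delta)^2\quad\Longrightarrow\quad\x^\circ+\uu\in\X_r .
\end{equation}
Indeed, $\|\uu\|\le\delta r$, so $\x=\x^\circ+\uu$ has $(1-2\delta)r\le\|\x\|\le r$, and $\x^TH\x=\uu^TH\uu\le\mu(1-2\delta)^2r^2\le\mu\|\x\|^2$.

We claim that
\begin{equation}\label{eq:compare}
\Phi[G_0]^{-1/2}\le\Phi^{-1/2}+\frac1{\delta r},\qquad\text{and hence}\qquad\Phi[G_0]\ge\Big(1-\frac{2\sqrt\Phi}{\delta r}\Big)\Phi .
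\end{equation}
Put $\tau=\Phi[G_0]^{1/2}/(\delta r)$. The claim is clear if $\tau\ge1$, so let $\tau<1$. Let $L_0$ attain $\Phi[G_0]$, and put $b_0=\|(I-L_0)G_0^{-1/2}\|^2\le\Phi[G_0]$. Write $I-L_0=B_1+B_2$, where
\[
B_1=(I-L_0)G_0^{-1}H/\rho^2,\qquad B_2=(I-L_0)G_0^{-1}/(\delta r)^2 .
\]
Since $\|G_0^{-1/2}H^{1/2}\|\le\rho$ and $\|G_0^{-1/2}\|\le\delta r$, we have $\|B_1\x\|^2\le b_0\,\x^TH\x/\rho^2$ and $\|B_2\|\le\tau$. The filter $L=(I-B_2)^{-1}L_0$ satisfies $I-L=(I-B_2)^{-1}B_1$. Therefore $\rho^2b(L)\le b_0/(1-\tau)^2$ and $\|L\|_{2,1}\le\|L_0\|_{2,1}/(1-\tau)$. This gives $\Phi\le\Phi[G_0]/(1-\tau)^2$, which rearranges to the claim.

\mypar{Step 2: Proof of Theorem~\ref{thm:lower}(i)}
Fix $\x$ at which the variance is finite. The likelihood ratio of $\x+a\e_i$ to $\x$ is $\ell_a=\exp(as_i-a^2n_i/2\sigma^2)$. Unbiasedness gives $\E[(\x^*-L\x)(\ell_a-1)]=aL\e_i$. As $a\to0$, the quotient $(\ell_a-1)/a$ tends to $s_i$ in mean square, by dominated convergence, because $n_i\le M$ and $|s_i|\le\sigma^{-2}\sum_j|\epsilon_j|$. Hence $\E[(\x^*-L\x)s_i]=L\e_i$. In particular, $L\e_i=0$ when $(D_\x)_{ii}=0$. The $s_i$ are orthogonal by~\eqref{eq:score}, so the Bessel and Cauchy--Schwarz inequalities give
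\[
\E\|\x^*-L\x\|^2\ge\sum_{i:\,(D_\x)_{ii}>0}\frac{\|L\e_i\|^2}{(D_\x)_{ii}}\ge\frac{\|L\|_{2,1}^2}{t}.
\]
One of the signals $\x^\circ\pm\uu$ has squared bias at least $\|(I-L)\uu\|^2$. By~\eqref{eq:inside} and~\eqref{eq:compare}, the maximum risk over $\X_r$ is therefore at least
\[
(1-2\delta)^2\Phi[G_0]\ge\Big(1-4\delta-\frac{2\sqrt\Phi}{\delta r}\Big)\Phi .
\]
Take $\delta=(\Phi/r^2)^{1/4}$; if this exceeds $1/4$, there is nothing to prove.

\mypar{Step 3: One covariance for all designs}
Let $\gamma=(1+\delta)/(1-2\delta)^2$ and $G=\gamma G_0$, so that $\Phi[G]\ge\Phi[G_0]/\gamma$. We have
\[
\|(I-L)G^{-1/2}\|^2=\max\big\{\tr\big((I-L)\Sigma(I-L)^T\big):\Sigma\succeq0,\ \tr G\Sigma\le1\big\}.
\]
The set of such $\Sigma$ is compact and convex, and the trace is linear in $\Sigma$ and convex in $L$. By Sion's minimax theorem~\cite{Sion}, some $\Sigma_*$ in this set satisfies
\[
\tr\big((I-L)\Sigma_*(I-L)^T\big)+\|L\|_{2,1}^2/t\ge\Phi[G]\qquad\text{for all }L .
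\]
For $0<\zeta<1$, let $\Sigma=(1-\zeta)\Sigma_*+\zeta G^{-1}/N\succ0$. The same inequality holds for $\Sigma$ with $(1-\zeta)\Phi[G]$ on the right. Also $\tr G\Sigma\le1$, which implies $G\preceq\Sigma^{-1}$.

Let $D\succeq0$ be diagonal with trace $t$, let $Q=(\Sigma^{-1}+D)^{-1}$, and take $L=QD$. Then $I-L=Q\Sigma^{-1}$, and $\|L\|_{2,1}^2=(\sum_iD_{ii}\|Q\e_i\|)^2\le t\tr QDQ$. Since $Q\Sigma^{-1}Q+QDQ=Q$, we obtain
\begin{equation}\label{eq:dual}
\tr(\Sigma^{-1}+D)^{-1}\ge(1-\zeta)\,\Phi[G]\qquad\text{for every such }D .
\end{equation}

\mypar{Step 4: A prior on the class}
Choose $S$ with $SS^T=\Sigma$ and $S^TGS=\diag(a_j)$. Then $a_j>0$ and $\sum_ja_j\le1$. Let $\varphi$ be the standard Gaussian density on $\R^N$, and let $\theta$ have density proportional to $\varphi\chi^2$, where
\[
\chi(\theta)=\Big(1+\delta-\sum_ja_j\theta_j^2\Big)_+ .
\]
Put $\x=\x^\circ+S\theta$. By~\eqref{eq:inside} and the choice of $\gamma$, this prior is supported in $\X_r$. Its density is continuously differentiable. By Jensen's inequality, $\int\varphi\chi^2\ge\delta^2$.

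The $j$th logarithmic derivative of the density of $\theta$ is $-\theta_j-4a_j\theta_j/\chi$. It is odd in $\theta_j$ and even in the other coordinates, so the Fisher information matrix of $\theta$ is diagonal. Since $\chi$ is nonincreasing in $\theta_j^2$, Chebyshev's association inequality gives $\E\theta_j^2\le1$. Also $\E(\theta_j/\chi)^2\le\delta^{-2}\int\varphi\,\theta_j^2=\delta^{-2}$. The $j$th diagonal entry is thus at most $(1+4a_j/\delta)^2\le1+24a_j/\delta^2$. In the coordinates $\x$, the Fisher information matrix $J$ of the prior therefore satisfies
\begin{equation}\label{eq:prior}
J\preceq\Sigma^{-1}+24\,G/\delta^2 .
\end{equation}

\mypar{Step 5: Proof of Theorem~\ref{thm:lower}(ii)}
Take any active strategy. Projecting $\x^*$ onto the ball of radius $r$ does not increase its error, so we assume that $\x^*$ is bounded. Expectations now include the prior. Let $\s'$ be $\s$ plus the gradient of the logarithm of the prior density. By~\eqref{eq:score}, $\E\,\s'\s'^T=J+D$, where $D=\E D_\x$ is diagonal with trace $t$. Integration by parts in $\x$ gives $\E(\x^*-\x)\s'^T=I$. Expanding $\E\|\x^*-\x-(J+D)^{-1}\s'\|^2\ge0$ yields the van Trees inequality
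\begin{equation}\label{eq:vt}
\E\|\x^*-\x\|^2\ge\tr(J+D)^{-1}.
\end{equation}

First take $\delta=1/4$. Then $\gamma=5$ and $J\preceq385\,\Sigma^{-1}$, and~\eqref{eq:compare} gives $\Phi[G_0]\ge\min\{\Phi,r^2\}/25$. By~\eqref{eq:dual} and~\eqref{eq:vt}, with $\zeta\to0$, we get $\Ra\ge\min\{\Phi,r^2\}/(385\cdot125)$.

For the sharp bound, let $w$ attain $\Delta$, and put $Q=(\Sigma^{-1}+D+\delta t\diag(w))^{-1}$. Since $\Sigma^{-1}\succeq G\succeq H/\rho^2$, we have $\|Q\|\le\Delta/\delta$. Since $Q\preceq\Sigma$, we have $\tr QGQ\le\|Q\|\tr GQ\le\Delta/\delta$. By~\eqref{eq:prior},
\[
\tr(J+D)^{-1}\ge\tr\big(Q^{-1}+24G/\delta^2\big)^{-1}\ge\tr Q-\frac{24}{\delta^2}\tr QGQ\ge\tr Q-\frac{24\Delta}{\delta^3}.
\]
Applying~\eqref{eq:dual} to $(D+\delta t\diag(w))/(1+\delta)$ gives $\tr Q\ge(1-\zeta)\Phi[G]/(1+\delta)$. Letting $\zeta\to0$ and using~\eqref{eq:compare}, we conclude that
\[
\Ra\ge\frac{(1-2\delta)^2}{(1+\delta)^2}\,\Phi[G_0]-\frac{24\Delta}{\delta^3}
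\ge\Big(1-6\delta-\frac{2\sqrt\Phi}{\delta r}-\frac{24\Delta}{\delta^3\Phi}\Big)\Phi .
\]
We may assume that $\eta<1/16$. With $\delta=2\eta$, the three subtracted terms are at most $12\eta$, $\eta$ and $3\eta$.

\mypar{Step 6: Proof of Theorem~\ref{thm:lower}(iii)}
Repeat Steps~1 and~3--5 with $N\|L\|_F^2$ in place of $\|L\|_{2,1}^2$, with uniform $w$, and with $N\sigma^2/M$ in place of $\Delta$. Step~1 remains valid because $\|BL\|_F\le\|B\|\,\|L\|_F$. Under random sampling, \eqref{eq:dual} is needed only for $D=tI/N$, and in that case $N\|QD\|_F^2=t\tr QDQ$. \qed

\mypar{Proof of Theorem~\ref{thm:main}}
Let $L$ attain~\eqref{eq:phi}. By Theorem~\ref{thm:upper}(ii), the maximum risk of Algorithm~\ref{alg:main} over $\X_r$ is at most
\[
(1+\delta)\Big(1+\frac{C_\delta\,\rho^2}{\sigma^2M^{2\beta+1}}\Big)\Phi .
\]
For the first claim, take $\delta=1$, and note that the estimate $\x^*=0$ has risk at most $r^2$. Under the first two conditions in~\eqref{eq:conditions}, we can let $\delta\to0$ so slowly that $M\ge160K/\delta^2$ and the bound is $(1+o(1))\Phi$. The matching lower bounds are parts~(i) and~(ii) of Theorem~\ref{thm:lower}. \qed

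\section{Proofs of Corollaries~\ref{cor:all}--\ref{cor:star}}
The graphs are now undirected. For $b\ge0$, define
\[
l_k=\big(1-\sqrt{bh_k}\big)_+,\qquad L_b=\sum_kl_k\vv_k\vv_k^T,\qquad S_1=\sum_kl_k,\qquad S_2=\sum_kl_k^2 .
\]
The $l_k$ are nonincreasing, $l_0=1$, and $b(L_b)\le b$. Conversely, if $b(L)\le b$, then $\vv_k^TL\vv_k\ge l_k$ whenever $l_k>0$. In particular, $\|L\|_F^2\ge S_2$. For symmetric $T$, we have $\tr TL\le\max_i\|T\e_i\|\cdot\|L\|_{2,1}$. Taking for $T$ the projector onto the span of the $\vv_k$ with $l_k>0$, and then $T=L_b$, we get
\begin{equation}\label{eq:columns}
\|L\|_{2,1}\ge S_1,\qquad\|L\|_{2,1}\ge\frac{S_2}{\max_i\|L_b\e_i\|}.
\end{equation}
It follows that
\begin{equation}\label{eq:scalar}
\Pu=\min_b\Big\{\rho^2b+\frac{N\sigma^2}{M}S_2\Big\},\qquad
\Phi\ge\min_b\Big\{\rho^2b+\frac{\sigma^2}{M}S_1^2\Big\}.
\end{equation}
Write $b=\kappa^{-2\beta}$ with $\kappa$ real. For $k\ge K$ we have $k^\beta\le\sqrt{h_k}\le(k+1)^\beta$. Comparing sums with integrals gives, uniformly for $0<\kappa\le N$,
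\[
S_1=\frac{\beta\kappa}{\beta+1}+O(K),\qquad S_2=\frac{2\beta^2\kappa}{(\beta+1)(2\beta+1)}+O(K),
\]
and both sums are nondecreasing in $\kappa$. Let $\rho^2=\mu N$. Without the $O(K)$ terms, differentiation shows that the two minima in~\eqref{eq:scalar} equal $\Phi_{\max}$ and $\Phi_{\min}$, and are attained at
\[
\kappa_{\rm u}\asymp M^{1/(2\beta+1)}\qquad\text{and}\qquad\kappa_*\asymp(NM)^{1/(2\beta+2)} .
\]
If $M\to\infty$ and $M\le N$, both points tend to infinity and are $O(\sqrt N)$. Neither the $O(K)$ terms nor the values $\kappa>N$ then affect the leading order, so the two minima are $(1+o(1))\Phi_{\max}$ and $(1+o(1))\Phi_{\min}$.

\mypar{Proof of Corollary~\ref{cor:all}}
The first statement has just been shown. It gives $\Phi/r^2\le\Pu/r^2\to0$ and $M\Pu/N\to\infty$. The second statement follows from Theorem~\ref{thm:lower}(iii). The third follows from Theorem~\ref{thm:main} and $\Delta\le N\sigma^2/M$. \qed

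\mypar{Proof of Corollary~\ref{cor:types}}
On a type-1 graph, $\|L_b\e_i\|^2\le c_0S_2/N$. By~\eqref{eq:columns}, $\Phi\ge\Pu/c_0$, and Corollary~\ref{cor:all} gives $\Ra\sim\Rd\sim\Phi$.

It remains to bound $\Ru$ from above. Let $d=\lfloor M^{1/3}\rfloor$, and use the first $m_0=\lfloor M^{2/3}\rfloor$ uniform samples to form $\z=(N/m_0)\sum_jy_jP_d\e_{\M_j}$. Its mean is $P_d\x$, and $\|P_d\e_i\|^2\le c_0d/N$. Hence, uniformly on $\X_r$,
\[
\E\|\z-\x\|^2\le\rho^2d^{-2\beta}+\frac{c_0d}{m_0}(r^2+N\sigma^2)=o(N).
\]
With the other $m=M-m_0$ samples, and with $b$ attaining $\Pu$, let $\x^*=L_b\z+(N/m)\sum_j(y_j-z_{\M_j})L_b\e_{\M_j}$. Given $\z$, its mean is $L_b\x$. Its variance is at most
\[
\frac Nm\sum_i\|L_b\e_i\|^2\big(\sigma^2+\E(x_i-z_i)^2\big)\le\frac{NS_2}{m}\Big(\sigma^2+\frac{c_0}{N}\E\|\z-\x\|^2\Big).
\]
Thus $\Ru\le(1+o(1))\Pu$.

On a type-2 graph, the $\kappa$ largest column norms of $U_{(\kappa)}$ sum to at most $\sqrt\kappa\,\|U_{(\kappa)}\|_F=\kappa$. Hence $\|P_\kappa\|_{2,1}\le(1+\alpha)\kappa$ for $\kappa\ge K_0$. Taking $\kappa=\lceil\kappa_*\rceil$ gives $\Phi=O(\Phi_{\min})$, and Corollary~\ref{cor:all} completes the proof. \qed

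\mypar{Proof of Corollary~\ref{cor:ring}}
The ring graph is type-1 with $c_0=2$. A cosine and sine pair $\vv_k,\vv_{k+1}$ contributes at most $2l_k^2/N$ to $\|L_b\e_i\|^2$, and an unpaired vector contributes $l_k^2/N$. The differences $l_k^2-l_{k+1}^2$ sum to at most one, so $\|L_b\e_i\|^2\le(S_2+1)/N$. By~\eqref{eq:columns}, $b(L)\le b$ implies $\|L\|_{2,1}^2\ge N(S_2-1)$. Hence $\Phi\ge\Pu-N\sigma^2/M\sim\Phi_{\max}$, and Corollary~\ref{cor:types} applies. \qed

\mypar{Proof of Corollary~\ref{cor:star}}
Let $b=\kappa_*^{-2\beta}$, and consider the filter
\[
L=\sqrt2\,\vv_0\e_0^T+\sum_{k=1}^{N-2}l_k\vv_k\vv_k^T .
\]
Since $\sqrt2\,x_0=\widehat{x}_0+\widehat{x}_{N-1}$, we have
\[
\|\x-L\x\|^2=\sum_{k=1}^{N-2}(1-l_k)^2\widehat{x}_k^2+2\widehat{x}_{N-1}^2 .
\]
Thus $b(L)\le b$ once $\kappa_*\le(N-1)/2$. The column of the central node has norm $\sqrt2$. For $1\le k\le N-2$, the vector $\vv_k$ vanishes at leaf $j$ unless $k\ge j-1$, so $\|L\e_j\|\le l_{j-1}$. Hence $\|L\|_{2,1}\le S_1+\sqrt2$. With~\eqref{eq:scalar}, this shows that $\Phi\sim\Phi_{\min}$ whenever $M\to\infty$ and $M\le N$.

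To bound $\Delta$, let $q=\lceil\kappa_*^{3/2}\rceil$, which eventually lies between $K$ and $N-1$. We have $\widehat{x}_0^2\le4x_0^2+2\widehat{x}_{N-1}^2$, and $\vv_1,\dots,\vv_{q-1}$ are supported on the leaves $1,\dots,q$. Therefore
\[
\|\x\|^2\le4\sum_{j=0}^qx_j^2+3q^{-2\beta}\,\x^TH\x\qquad\text{for all }\x .
\]
Taking $w$ uniform on the nodes $0,\dots,q$ gives $\Delta\le\max\{4(q+1)\sigma^2/M,\ 3\rho^2q^{-2\beta}\}$. This is $o(\Phi)$, because $\Phi\asymp\sigma^2\kappa_*^2/M\asymp\rho^2\kappa_*^{-2\beta}$. Theorem~\ref{thm:main} now gives the first statement.

The second statement follows from Theorem~\ref{thm:lower}(i), because $\|P_\kappa\e_i\|\ge|V_{i0}|$ and $\sum_i|V_{i0}|\ge\sqrt{(N-1)/2}$.

For the third, let $\x=(r/2)\vv_0+\uu$, where $\uu=a\sum_{j=1}^{2M}\xi_j(\e_{2j-1}-\e_{2j})$ and the $\xi_j$ are independent uniform signs. Choose $a$ so that $\|\uu\|^2=\rho^2(4M)^{-2\beta}/4$. The signal $\uu$ lies in the span of $\vv_1,\dots,\vv_{4M-1}$. Hence $\x^TH\x\le\mu r^2/4\le\mu\|\x\|^2$, and $\x\in\X_r$ for large $M$. Any active strategy leaves at least $M$ of the $2M$ pairs of leaves unmeasured, and the signs of these pairs remain uniform given the data. Thus $\Ra\ge\|\uu\|^2/2\asymp NM^{-2\beta}$. Dividing by $\Phi\sim\Phi_{\min}$ shows that $\Ra/\Phi$ is at least of order $(N/M^{2\beta+1})^{\beta/(\beta+1)}$, which tends to infinity. \qed

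\end{document}
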